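# A dimension-free convergence rate for an interior point method for elliptic control with mixed control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prüfert, Tröltzsch and Weiser showed that a short-step logarithmic barrier method converges linearly in function space for linear-quadratic elliptic control under the constraint $y+\lambda u\ge y_c$. Their rate involves a problem-specific constant, and the method must start near the central path. We construct a restarted pathfollowing method with a different, weighted barrier. Its rate depends only on $\rho=\max\{\sqrt\nu/\lambda,\lambda/\sqrt\nu\}$, where $\lambda>0$ and $\nu>0$ is the control cost. From any starting point, it reduces the $L^2$-error by a factor $\varepsilon$ with $O(\sqrt\rho\,(1+\ln\rho)^2\ln(2\rho/\varepsilon))$ scalar linear elliptic solves. The constant is absolute, and the bound holds in every dimension for symmetric coercive operators with bounded measurable coefficients. Under the original regularity assumptions and for a bounded starting point, the same rate holds in $L^\infty$. Under those assumptions we also show that the logarithmic method with exact Newton steps needs, in the worst case, of the order of $\lambda^{-1}$ steps per digit as $\lambda\downarrow0$. The new method needs $O(\lambda^{-1/2}\ln^2(1/\lambda))$.

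**Key words.** interior point method, function space, Lavrentiev regularization, iteration complexity, maximum principle

**AMS subject classifications.** 90C51, 49M15, 65K15

## 1. Introduction

The Lavrentiev regularization [10] replaces a state constraint $y\ge y_c$ by $y+\lambda u\ge y_c$. The multiplier then becomes a function, and interior point methods can be studied in function space in the spirit of [20]. Prüfert, Tröltzsch and Weiser [13, Theorem 5.2] obtained linear convergence of a primal method that takes one Newton step per reduction $\mu\mapsto\sigma\mu$ of the barrier parameter. As they point out, the admissible $\sigma$ and starting points depend on a constant that is usually unavailable. Since $\lambda$ is meant to be small, it also matters how fast the rate deteriorates as $\lambda\downarrow0$.

Later work mainly improved the asymptotic order. For control constraints, global linear and local superlinear convergence of interior point methods was proved by Schiela and Weiser [16] and by M. and S. Ulbrich [17], the local results under nondegeneracy assumptions. Semismooth Newton methods converge locally superlinearly for the regularized problem [6], and Wachsmuth [19] gives a globalization for strongly convex problems. These results do not bound, in terms of $\lambda$, the work spent before the fast phase begins. Barrier methods for pure state constraints are analysed in [1, 7, 15].

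Explicit bounds come from two other sources. For a discretization with $m$ unknowns, interior point methods need about $m^{1/2}$ steps. Vladu [18] lowered this to about $m^{1/3}$ when the Hessian is an M-matrix. Neither bound survives mesh refinement. In function space, accelerated projected gradient methods [11] and Peaceman–Rachford splitting [5, 9] need a number of steps per digit proportional to the square root of the condition number, which here is of order $\lambda^{-1}$. We know of no published function space bound for this problem with a smaller power of $\lambda^{-1}$.

In this paper the power is halved. The method of Theorem 5.2 has explicit parameters and accepts every starting point. Up to logarithms, its cost per digit is the *fourth* root of the condition number. Its rate does not depend on the dimension, the domain, the coefficients or the data. Theorems 6.1 and 6.2 show that a better analysis of the method in [13] could not give this gain, because its largest admissible value of $1-\sigma$ has exactly the order $\lambda$.

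The starting observation is that the reduced Hessian, which has no maximum principle, agrees up to a factor two with the square of an operator that has one. We split the problem in the metric of that operator. Each subproblem is solved by pathfollowing, with a supersolution as barrier weight. This weight replaces all $L^\infty$ regularity estimates.

Several ingredients are known. Approximation by a square is used for linear preconditioning by Pearson and Wathen [12]. The splitting and the role of its metric are from [5, 9], and the smoothing function is that of Chen and Mangasarian [3]. The inner Newton steps are a form of entropy-regularized policy iteration, cf. [4, 14], and their remainder estimate is of the type used in [2]. All estimates for the new method are proved below.

Section 2 introduces the problem and its normalized form. Sections 3 and 4 treat existence and convergence of the central path of the subproblems. The algorithm and the main theorem follow in Section 5, and Section 6 determines the rate of the logarithmic method.

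We treat a linear equation, a quadratic objective and a one-sided constraint with $\lambda>0$. We do not obtain a rate uniform in $\lambda$, and we do not claim that the exponent $1/2$ is optimal among all methods.

## 2. Problem setting

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$. For $\nu,\lambda>0$ and $y_c,y_d\in L^2(\Omega)$, consider

$$\min\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2 \tag{2.1}$$

subject to

$$Ay=u\ \text{ in }\Omega,\qquad \partial_ny+\alpha y=0\ \text{ on }\Gamma,\qquad y+\lambda u\ge y_c\ \text{ a.e. in }\Omega. \tag{2.2}$$

Here $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+c_0y$, and $\partial_n$ is the co-normal derivative. The matrix $(a_{ij})$ is bounded, measurable, symmetric and uniformly elliptic. The functions $c_0,\alpha\ge0$ are bounded and do not both vanish almost everywhere.

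We regard $A$, with its boundary condition, as a self-adjoint operator in $L^2=L^2(\Omega)$. Its inverse $S$ is bounded and positive. For $\epsilon>0$, the resolvent $(I+\epsilon A)^{-1}$ preserves nonnegativity, as one sees by testing the equation with the negative part of its solution.

The $L^\infty$-results use the hypotheses of [13]:

**(R)** $N\in\{2,3\}$, $a_{ij}\in C^{1,1}(\Omega)$, and $y_c,y_d\in L^\infty$.

Under (R), $S$ is continuous from $L^2$ to $C(\bar\Omega)$ by [13, Theorem 3.1]. We denote its norm between these spaces by $c_S$.

**Notations.** The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Inequalities between functions hold almost everywhere, while $\preceq$ compares quadratic forms. We write $z_\pm=\max\{\pm z,0\}$.

As in [13], put $D=(S+\lambda I)^{-1}$ and $v=y+\lambda u$, so that $u=Dv$. The problem becomes

$$\min_{v\ge y_c}\ f(v)=\tfrac12\|SDv-y_d\|^2+\tfrac\nu2\|Dv\|^2 .$$

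The Hessian $H=(S^2+\nu I)D^2$ is bounded and coercive. The unique solution $\bar v$ and its multiplier $\bar\eta$ are characterized by

$$\bar\eta=f'(\bar v),\qquad \bar v\ge y_c,\qquad\bar\eta\ge0,\qquad\bar\eta\,(\bar v-y_c)=0. \tag{2.3}$$

To normalize this system, define

$$\lambda_-=\min\{\lambda,\sqrt\nu\},\quad\lambda_+=\max\{\lambda,\sqrt\nu\},\quad\rho=\frac{\lambda_+}{\lambda_-},\quad\gamma=\sqrt{2\rho},\quad\Lambda=1+\ln\rho,$$

$$Q=(1-\rho^{-1})(I+\lambda_-A)^{-1},\qquad B=I-Q .$$

With $\kappa=\gamma/\rho^2$, we replace $(v,\eta)$ by $(w,\xi)$ as follows:

$$\begin{aligned}
\lambda\le\sqrt\nu:&\quad w=v-y_c,&&\xi=\kappa\eta,&&M=\kappa H,&&q=\kappa f'(y_c),\\
\lambda>\sqrt\nu:&\quad w=\eta,&&\xi=\tfrac\kappa2(v-y_c),&&M=\tfrac\kappa2H^{-1},&&q=-Mf'(y_c).
\end{aligned} \tag{2.4}$$

In both cases, (2.3) says that $\bar w=\bar z_+$ and $\bar\xi=\bar z_-$, where $\bar z$ is the unique solution of

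$$Mz_++q-z_-=0. \tag{2.5}$$

**Lemma 2.1.** *The operator $Q$ preserves nonnegativity. The self-adjoint operators $B$ and $M$ commute, and*

$$\rho^{-1}I\preceq B\preceq I,\qquad\gamma^{-1}B\preceq M\preceq\gamma B. \tag{2.6}$$

*Proof.* The first claim was noted above. We have $B=\mathsf b(S)$ and $M=\mathsf m(S)$ with rational functions $\mathsf b,\mathsf m$, where

$$\mathsf b(t)=\frac{t+\lambda_+}{\rho\,(t+\lambda_-)}\in[\rho^{-1},1]\qquad\text{for }t\ge0.$$

From $\frac12(t+\sqrt\nu)^2\le t^2+\nu\le(t+\sqrt\nu)^2$ we get $\frac\gamma2\mathsf b^2\le\mathsf m\le\gamma\mathsf b^2$ in both cases of (2.4). Since $\gamma/(2\rho)=1/\gamma$, it follows that $\gamma^{-1}\mathsf b\le\mathsf m\le\gamma\mathsf b$ on $[0,\infty)$. ∎

*Remark.* The $L^2$-theory below uses only Lemma 2.1. It therefore also covers the control constraint $u\ge y_c$, where $H=S^2+\nu I$. In that case take $\rho=1+\|S\|/\sqrt\nu$, $Q=(I+\sqrt\nu A)^{-1}$, $M=\frac{\gamma\nu}2H^{-1}$, $w=\eta$ and $\xi=\frac{\gamma\nu}2(u-y_c)$.

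## 3. Existence of a weighted central path

Define

$$\Phi(z)=z-Qz_+=Bz_+-z_- .$$

Given $z,d\in L^2$ with $d\ne0$, the subproblem of our method is to find $\zeta_0$ with

$$\Phi(\zeta_0)=g,\qquad g:=\Phi(z)+d. \tag{3.1}$$

This is the optimality condition for minimizing $\frac12(Bw,w)-(g,w)$ over $w\ge0$. We attach to it the weight

$$\omega=\Big(B-\frac1{2\rho}I\Big)^{-1}\big(|d|+|\Omega|^{-1/2}\|d\|\big). \tag{3.2}$$

Since $\|Q\|\le1-1/\rho$, the inverse in (3.2) is a Neumann series in $Q$ with positive coefficients, and its norm is at most $2\rho$. Hence

$$\omega>0,\qquad B\omega\ge|d|+\frac\omega{2\rho},\qquad\|\omega\|\le4\rho\|d\|. \tag{3.3}$$

The weight need not be bounded. It enters through the following comparison principle, in which $Qp$ denotes the operator $h\mapsto Q(ph)$.

**Lemma 3.1.** *Let $p$ be measurable with $0\le p\le1$. Then $I-Qp$ has a bounded, order preserving inverse in $L^2$, and*

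$$(I-Qp)^{-1}\big[B\omega+Q((1-p)\omega)\big]=\omega .$$

*Both terms in the bracket are nonnegative.*

*Proof.* The inverse is $\sum_{i\ge0}(Qp)^i$, and the bracket equals $\omega-Q(p\omega)$. The signs follow from (3.3) and Lemma 2.1. ∎

For $\tau>0$ let $\phi(t,\tau)=\tau\ln(1+e^{t/\tau})$, and let $\phi(t,0)=t_+$. Then

$$0\le\phi(t,\tau)-t_+\le\tau\ln2,\qquad\phi(t,\tau)-\phi(-t,\tau)=t. \tag{3.4}$$

For $\mu\ge0$ put $\phi_\mu(\zeta)=\phi(\zeta,\mu\omega)$ and

$$F(\zeta;\mu)=\zeta-Q\phi_\mu(\zeta)-g .$$

**Theorem 3.2.** *For every $\mu\ge0$, the equation $F(\zeta;\mu)=0$ has a unique solution $\zeta_\mu\in L^2$.*

*Proof.* By (3.4), $\phi_\mu$ maps $L^2$ into itself, and it is nonexpansive. Thus $\zeta\mapsto Q\phi_\mu(\zeta)+g$ is a contraction. ∎

We call $\mu\mapsto\zeta_\mu$ the central path. Indeed, for $\mu>0$ and $\tau=\mu\omega$, the functions $w=\phi_\mu(\zeta_\mu)$ and $\xi=\phi_\mu(-\zeta_\mu)$ are strictly positive and satisfy

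$$Bw-g=\xi=-\tau\ln\big(1-e^{-w/\tau}\big).$$

This is the optimality condition for a convex barrier whose slope is infinite at $w=0$ and decays exponentially away from the bound.

## 4. Convergence of the weighted central path

The exponential decay of the barrier leads to two scalar estimates. Both contain the factor $1-p$ required by Lemma 3.1.

**Lemma 4.1.** *Let $\tau>0$ and $p=\partial_t\phi(t,\tau)\in(0,1)$. Then*

$$0\le\partial_\tau\phi(t,\tau)\le\Lambda(1-p)+e^{-\Lambda}. \tag{4.1}$$

*With $\psi(\theta)=e^{-\theta}-1+\theta$, we have for all $\theta\in\mathbb R$*

$$0\le\phi(t+\tau\theta,\tau)-\phi(t,\tau)-p\tau\theta\le(1-p)\,\tau\,\psi(\theta). \tag{4.2}$$

*Proof.* Put $r=1-p=(1+e^{t/\tau})^{-1}$. Differentiation gives

$$0\le\partial_\tau\phi=-p\ln p-r\ln r\le r-r\ln r .$$

The concave function $r-r\ln r$ lies below its tangent $\Lambda r+e^{-\Lambda}$ at $r=e^{-\Lambda}$. This proves (4.1).

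The lower bound in (4.2) follows from convexity. The upper bound follows from

$$\phi(t+\tau\theta,\tau)-\phi(t,\tau)=\tau\theta+\tau\ln\big(1+r(e^{-\theta}-1)\big)\le\tau\theta+\tau r(e^{-\theta}-1).\qquad∎$$

**Theorem 4.2.** *For $0\le\mu'<\mu$,*

$$0\le\zeta_\mu-\zeta_{\mu'}\le\Lambda(\mu-\mu')\,\omega. \tag{4.3}$$

*Moreover, $|\zeta_0-z|\le\omega$.*

*Proof.* Let $e=\zeta_\mu-\zeta_{\mu'}$. At each point of $\Omega$, let $p$ and $h$ be the averages of $\partial_t\phi$ and $\partial_\tau\phi$ over the segment from $(\zeta_{\mu'},\mu'\omega)$ to $(\zeta_\mu,\mu\omega)$. Subtracting the two path equations gives

$$(I-Qp)e=(\mu-\mu')\,Q(h\omega).$$

Averaging (4.1) yields $0\le h\le\Lambda(1-p)+e^{-\Lambda}$. By (3.3), $Q\omega\le\omega\le2\rho B\omega$. Also $2\rho e^{-\Lambda}\le1\le\Lambda$. Therefore

$$0\le Q(h\omega)\le\Lambda\big[Q((1-p)\omega)+B\omega\big],$$

and Lemma 3.1 proves (4.3).

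Next, write $(\zeta_0)_+-z_+=\tilde p\,(\zeta_0-z)$ with $0\le\tilde p\le1$. Then (3.1) reads $(I-Q\tilde p)(\zeta_0-z)=d$. Since $|d|\le B\omega$, Lemma 3.1 gives the last claim. ∎

## 5. Convergence of a restarted short step method

Each cycle of the method sets up one subproblem and follows its central path for a fixed number of steps. The Newton operator is

$$\partial_\zeta F(\zeta;\mu)=I-Qp,\qquad p=\partial_t\phi(\zeta,\mu\omega).$$

As in [13], the exact Newton correction $\Delta$ may be replaced by an approximation $\Delta_h$. The functions $d$ and $\omega$ are taken to be exact.

**Algorithm 5.1.** Set $\sigma=5\Lambda/(5\Lambda+1)$, $\mu_j=\sigma^j$ and $n=\lceil25\Lambda^2\rceil$. Choose any $z^0\in L^2$. For $k=0,1,\dots$:

1. Compute $d=-2B(B+M)^{-1}(Mz^k_++q-z^k_-)$. If $d=0$, stop, since $z^k=\bar z$.
2. Define $g$ and $\omega$ by (3.1) and (3.2) with $z=z^k$. Put $\zeta^0=z^k-\omega$.
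3. For $j=1,\dots,n$, solve $\partial_\zeta F(\zeta^{j-1};\mu_j)\Delta=-F(\zeta^{j-1};\mu_j)$ to the accuracy $|\Delta_h-\Delta|\le\mu_j\omega/4$, and put $\zeta^j=\zeta^{j-1}+\Delta_h$.
4. Put $z^{k+1}=\zeta^n$, $w^{k+1}=\phi_{\mu_n}(\zeta^n)$ and $\xi^{k+1}=\phi_{\mu_n}(-\zeta^n)$.

Through (2.4), the pair $(w^k,\xi^k)$ defines $v^k$, $\eta^k$ and the control $u^k=Dv^k$.

A Newton step is one scalar elliptic problem. With $\beta=1-1/\rho$, we have $\Delta=\chi-F$, where

$$\lambda_-A\chi+(1-\beta p)\chi=-\beta pF\ \text{ in }\Omega,\qquad\partial_n\chi+\alpha\chi=0\ \text{ on }\Gamma.$$

The weight needs one further solve. Both $M$ and $B(B+M)^{-1}$ are rational functions of $A$ of degree at most two. Hence step 1 needs at most four solves with constant, possibly complex, shifts of $A$. Once $q$ is known, a cycle costs at most $n+5$ scalar linear elliptic solves.

We state the main result now and prove it after three lemmas.

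**Theorem 5.2.** *Let $\lambda,\nu>0$, $z^0\in L^2$ and*

$$\vartheta=1-\frac1{1+\sqrt{2\rho}} .$$

*Algorithm 5.1 is well defined, and its iterates satisfy $v^k>y_c$ and $\eta^k>0$ almost everywhere for $k\ge1$.*

*(a) For $k\ge1$,*

$$\big\|\,|w^k-\bar w|+|\xi^k-\bar\xi|\,\big\|\le2\rho\,\vartheta^k\,\|z^0-\bar z\|. \tag{5.1}$$

*For $0<\varepsilon<1$, the left-hand side is therefore at most $\varepsilon\|z^0-\bar z\|$ after*

$$\big\lceil25(1+\ln\rho)^2\big\rceil\,\Big\lceil\big(1+\sqrt{2\rho}\big)\ln\frac{2\rho}\varepsilon\Big\rceil$$

*Newton steps.*

*(b) If (R) holds and $z^0\in L^\infty$, then*

$$\|u^k-\bar u\|_\infty+\|v^k-\bar v\|_\infty+\|\eta^k-\bar\eta\|_\infty\le c\,\vartheta^k,$$

*where $\bar u=D\bar v$, and $c$ depends on the problem and on $z^0$ but not on $k$.*

The first lemma shows that the inner iterates stay in a wide neighbourhood of the central path. Since $\zeta^0$ already lies in it, no centering phase is needed.

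**Lemma 5.3.** *In every cycle, and for $j=0,\dots,n$,*

$$-\tfrac14\mu_j\omega\le\zeta_{\mu_j}-\zeta^j\le3\Lambda\mu_j\omega. \tag{5.2}$$

*Furthermore,*

$$\mu_n\le\frac1{60\rho^4},\qquad|\zeta^n-\zeta_0|\le\frac{\omega}{20\rho^3}. \tag{5.3}$$

*Proof.* Theorem 4.2 gives $0\le\zeta_1-\zeta^0\le(\Lambda+2)\omega\le3\Lambda\omega$. This is (5.2) for $j=0$.

Assume (5.2) for $j-1$, and put $\theta=(\zeta_{\mu_j}-\zeta^{j-1})/(\mu_j\omega)$. Since $\mu_{j-1}/\mu_j=1+1/(5\Lambda)\le6/5$, estimate (4.3) yields

$$-\tfrac12=-\tfrac14\cdot\tfrac65-\tfrac15\le\theta\le3\Lambda+\tfrac35 .$$

By convexity of $\psi$ and $\Lambda\ge1$,

$$\psi(\theta)\le\max\big\{\psi(-\tfrac12),\ 3\Lambda-\tfrac25+e^{-3}\big\}\le3\Lambda-\tfrac14 .$$

Let $p=\partial_t\phi(\zeta^{j-1},\mu_j\omega)$. The exact correction $\Delta$ exists by Lemma 3.1. The Newton equation and $F(\zeta_{\mu_j};\mu_j)=0$ give

$$(I-Qp)(\zeta_{\mu_j}-\zeta^{j-1}-\Delta)=Q\big[\phi_{\mu_j}(\zeta_{\mu_j})-\phi_{\mu_j}(\zeta^{j-1})-p\,\mu_j\omega\,\theta\big].$$

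By (4.2), the bracket lies between $0$ and $(3\Lambda-\frac14)\mu_j(1-p)\omega$. Lemma 3.1 now implies

$$0\le\zeta_{\mu_j}-\zeta^{j-1}-\Delta\le(3\Lambda-\tfrac14)\mu_j\omega .$$

Together with $|\Delta_h-\Delta|\le\mu_j\omega/4$, this proves (5.2) for $j$.

Finally,

$$\mu_n\le e^{-n/(5\Lambda+1)}\le e^{-25\Lambda/6}=e^{-25/6}\rho^{-25/6}\le\frac1{60\rho^4}.$$

By (4.3) and (5.2), $|\zeta^n-\zeta_0|\le3\Lambda\mu_n\omega$. Since $\Lambda\le\rho$, we obtain (5.3). ∎

Progress between cycles is measured by

$$E(z)=\|\Phi(z)-\Phi(\bar z)\|_*,\qquad\|h\|_*=\|B^{-1/2}h\| .$$

**Lemma 5.4.** *For $z,z'\in L^2$, let $a=z_+-z'_+$ and $b=z_--z'_-$. Then $|a|+|b|=|z-z'|$, $\|Ba+b\|_*\le\|Ba-b\|_*$, and*

$$\rho^{-1/2}\|z-z'\|\le\|\Phi(z)-\Phi(z')\|_*\le\rho^{1/2}\|z-z'\|. \tag{5.4}$$

*Proof.* We have $ab\le0$, $z-z'=a-b$ and $\Phi(z)-\Phi(z')=Ba-b$. The first two claims follow from these facts and

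$$\|Ba\mp b\|_*^2=(Ba,a)+(B^{-1}b,b)\mp2(a,b).$$

For (5.4), use (2.6) to compare this expression term by term with $\|a-b\|^2=\|a\|^2+\|b\|^2-2(a,b)$. All three terms are nonnegative. ∎

An exact cycle is a Peaceman–Rachford step in the metric of $B$. The next lemma is the corresponding contraction estimate.

**Lemma 5.5.** *In cycle $k$,*

$$E(\zeta_0)\le\Big(1-\frac2{\gamma+1}\Big)E(z^k),\qquad\|d\|\le2E(z^k),\qquad\|\omega\|\le8\rho E(z^k).$$

*Proof.* Let $a=z^k_+-\bar w$ and $b=z^k_--\bar\xi$. By (2.5), $d=-2B(B+M)^{-1}(Ma-b)$. Since $B$ and $M$ commute,

$$\Phi(\zeta_0)-\Phi(\bar z)=Ba-b+d=C(Ba+b),\qquad C=(B-M)(B+M)^{-1}. \tag{5.5}$$

By (2.6), the spectrum of $B^{-1}M$ lies in $[\gamma^{-1},\gamma]$. Hence $\|C\|\le(\gamma-1)/(\gamma+1)$. As $C$ commutes with $B$, the same bound holds in the norm $\|\cdot\|_*$. Lemma 5.4 gives the first claim.

Consequently $\|d\|\le\|d\|_*\le E(\zeta_0)+E(z^k)\le2E(z^k)$. The last claim follows from (3.3). ∎

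*Proof of Theorem 5.2.* All steps are defined by Lemma 3.1, and strict feasibility follows from $\omega>0$. Write $E_k=E(z^k)$, and note that $\gamma+1\le\frac52\sqrt\rho$.

(i) *Contraction per cycle.* By (5.3), (5.4) and Lemma 5.5,

$$E_{k+1}\le E(\zeta_0)+\frac{\sqrt\rho\,\|\omega\|}{20\rho^3}\le\Big(1-\frac2{\gamma+1}+\frac2{5\rho^{3/2}}\Big)E_k\le\vartheta E_k .$$

Thus $E_k\le\sqrt\rho\,\vartheta^k\|z^0-\bar z\|$.

(ii) *$L^2$-estimate.* By (3.4) and Lemma 5.4,

$$|w^{k+1}-\bar w|+|\xi^{k+1}-\bar\xi|\le|z^{k+1}-\bar z|+2\mu_n\omega. \tag{5.6}$$

The first term on the right has norm at most $\sqrt\rho\,\vartheta E_k$. The second has norm at most $\frac{16}{60}E_k\le\vartheta E_k$. With (i), this proves (5.1). The step count follows from $\vartheta\le e^{-1/(\gamma+1)}$.

(iii) *$L^\infty$-estimate.* Assume (R). If $r$ is a rational function without poles in $[0,\infty)$, then $r(S)-r(0)I$ is $S$ times a bounded operator in $L^2$. It is therefore continuous from $L^2$ to $L^\infty$. This applies to $D$, $H$, $B$ and $C$.

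In particular, $\bar\eta-\nu\lambda^{-2}(\bar v-y_c)$ is bounded. By complementarity, so are $\bar\eta$, $\bar v$ and $\bar z$.

Let $e_k=\|z^k-\bar z\|_\infty$. The rational function defining $C$ has a value $c_\infty$ at $0$, and the proof of Lemma 2.1 shows that $|c_\infty|\le1-2/(\gamma+1)$. Also $\mathsf b(0)=1$. The $L^2$-norms of $a$, $b$ and $\zeta_0-\bar z$ are at most $\sqrt\rho E_k$. Thus (5.5) gives

$$\zeta_0-\bar z=c_\infty(a+b)+r_1,\qquad d=c_\infty(a+b)-(a-b)+r_2,$$

with $\|r_1\|_\infty+\|r_2\|_\infty\le cE_k$. Hence $\|d\|_\infty\le2e_k+cE_k$. The identity

$$\Big(1-\frac1{2\rho}\Big)\omega=Q\omega+|d|+|\Omega|^{-1/2}\|d\|$$

and Lemma 5.5 then give $\|\omega\|_\infty\le4e_k+cE_k$. By (5.3) and (i),

$$e_{k+1}\le\Big(1-\frac2{\gamma+1}+\frac1{5\rho^3}\Big)e_k+cE_k\le\Big(1-\frac3{2(\gamma+1)}\Big)e_k+c\,\vartheta^k .$$

The factor in front of $e_k$ is smaller than $\vartheta$, and $e_0<\infty$. Hence $e_k\le c\,\vartheta^k$. Now (5.6), (2.4) and the boundedness of $D$ in $L^\infty$ prove (b). ∎

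## 6. The exact rate for the logarithmic barrier

Assume (R) and $\lambda\le\sqrt\nu$. With exact steps, the method of [13] is

$$\mu_{k+1}=\sigma\mu_k,\qquad\Big(H+\frac{\mu_{k+1}}{(v^k-y_c)^2}\Big)(v^{k+1}-v^k)=\frac{\mu_{k+1}}{v^k-y_c}-f'(v^k). \tag{6.1}$$

By [13, Corollaries 3.5 and 3.6], for $0<\mu\le1$ there is a unique $v_\mu$ with $\operatorname{ess\,inf}(v_\mu-y_c)>0$ and $f'(v_\mu)=\mu/(v_\mu-y_c)$.

Put $T=I-\rho^{-2}H$. A direct computation gives $T=S\,\mathsf k(S)H^{1/2}$, where

$$0\le\mathsf k(t)=\frac{(\nu-\lambda^2)t+2\lambda\nu}{\nu(t+\lambda)\sqrt{t^2+\nu}}\le\frac2{\sqrt\nu}\qquad\text{for }t\ge0 .$$

Hence $T$ maps $L^2$ into $C(\bar\Omega)$, and

$$\|Th\|_\infty\le2c_S\nu^{-1/2}(Hh,h)^{1/2}. \tag{6.2}$$

The operator called $\bar K$ in [13] equals $-\rho^2T$. The constants there are derived by treating it as positive semidefinite, whereas it is negative semidefinite for $\lambda\le\sqrt\nu$. We therefore do not use those constants.

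### 6.1. Steps of order λ are admissible

We measure centrality by

$$\pi(v,\mu)=\frac{(v-y_c)f'(v)}\mu-1,\qquad\|\pi\|_\lambda=\|\pi\|_\infty+\frac{c_S}{2\lambda}\|\pi\| .$$

Mixed norms of this kind appear in [8].

**Theorem 6.1.** *Assume (R) and $\lambda\le\sqrt\nu$. Let $\operatorname{ess\,inf}(v^0-y_c)>0$, $\|\pi(v^0,\mu_0)\|_\lambda\le\frac18$, and*

$$0<1-\sigma\le\frac\lambda{10\lambda+5c_S|\Omega|^{1/2}} .$$

*Then the iterates (6.1) are strictly feasible, and $\|v^k-\bar v\|_\infty\le c\,\sigma^{k/2}\sqrt{\mu_0}$ with $c$ independent of $\lambda$.*

*Proof.* Suppose the two starting conditions hold at step $k$. Put $s=v^k-y_c$ and $\mu=\mu_{k+1}$. The condition on $\sigma$ means $(1-\sigma)\|1\|_\lambda\le\frac1{10}$. Hence

$$\pi:=\pi(v^k,\mu)=\frac{\pi(v^k,\mu_k)+1-\sigma}\sigma\qquad\text{satisfies}\qquad\|\pi\|_\lambda\le\tfrac14 .$$

Write the step as $\Delta=sr$. Then (6.1) reads $H\Delta=-\mu(\pi+r)/s$. Testing with $\Delta$ gives $\|r\|\le\|\pi\|$ and $(H\Delta,\Delta)\le\mu\|\pi\|^2/4$. Moreover,

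$$\Big(s+\frac\mu{\rho^2s}\Big)r=T\Delta-\frac\mu{\rho^2s}\,\pi .$$

The factor on the left is at least $2\sqrt\mu/\rho$. By (6.2), $\|r\|_\infty\le\|\pi\|_\lambda\le\frac14$. Thus the new slack $s(1+r)$ is bounded away from zero.

Since $f'(v^{k+1})=\mu(1-r)/s$, we have $\pi(v^{k+1},\mu)=-r^2$. The estimate $\|r^2\|_\lambda\le\|r\|_\infty\|r\|_\lambda\le2\|\pi\|_\lambda^2\le\frac18$ closes the induction.

Finally, let $a=v^k-\bar v$. Since $f'(v^k)>0$, (2.3) gives the pointwise bound $a\cdot Ha\le(v^k-y_c)f'(v^k)\le\frac98\mu_k$. With (6.2),

$$a^2\le(Ta)^2+2\rho^{-2}\,a\cdot Ha\le\Big(\frac{9c_S^2|\Omega|}{2\nu}+\frac94\Big)\mu_k .\qquad∎$$

### 6.2. Longer steps fail

**Theorem 6.2.** *Let $N\in\{2,3\}$, $A=-\Delta+I$, $\alpha=0$, $\nu=1$, $y_d=0$ and $0<\lambda<\frac16$. There is a bound $y_c\in C(\bar\Omega)$ with the following property. For every $\mu\in(0,1]$ and every $\sigma\in(0,1-6\lambda]$, the step (6.1) from $v^k=v_\mu$, $\mu_k=\mu$ violates the constraint on a set of positive measure.*

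*Proof.* Let $U$ be a ball with closure in $\Omega$. Choose a continuous function $a\ge0$ that vanishes outside $U$ and has maximum $1$. Put $y_c=\lambda^{-2}H^{-1}a$. Then $y_c=a+Ty_c$ is continuous. Since $f'(y_c)=a/\lambda^2\ge0$, we have $\bar v=y_c$.

In this proof, all bounds, and all limits as $|U|\to0$, are uniform in $a$, $\mu$ and $\sigma$. They may depend on $\lambda$ and $\Omega$.

(i) *The central path.* Write $v_\mu=y_c+\sqrt\mu\,s$. Then

$$Hs=\frac1s-\frac a{\lambda^2\sqrt\mu},\qquad s-\frac{\lambda^2}s=Ts-\frac a{\sqrt\mu}. \tag{6.3}$$

The second equation shows that $s$ is continuous and positive on $\bar\Omega$. The first gives $(Hs,s)\le|\Omega|$. Hence $Ts$, then $s$, and then $Hs=\lambda^{-2}(s-Ts)$ are uniformly bounded.

Since $S1=1$, the constant $s_*=(1+\lambda)/\sqrt2$ satisfies $Hs_*=1/s_*$. Outside $U$,

$$(Hs-Hs_*)(s-s_*)=\Big(\frac1s-\frac1{s_*}\Big)(s-s_*)\le0 .$$

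Thus $(H(s-s_*),s-s_*)\le c|U|$. By (6.2), $Ts$ converges uniformly to

$$t_*=s_*-\frac{\lambda^2}{s_*}=\frac{1+2\lambda-\lambda^2}{\sqrt2\,(1+\lambda)}\in\Big(\frac1{\sqrt2},1\Big).$$

By (6.3), $s\to s_*$ uniformly outside $U$.

For small $|U|$, the function $Ts-a/\sqrt\mu$ is positive outside $U$ and negative where $a=1$. It therefore vanishes at some $x_0\in\Omega$, and $s(x_0)=\lambda$.

(ii) *The Newton step.* The step is $-(1-\sigma)\sqrt\mu\,h$, where $Hh+\sigma h/s^2=1/s$. Equivalently,

$$\frac hs=\frac{s\,Th+\lambda^2}{s^2+\sigma\lambda^2}. \tag{6.4}$$

In particular, $h$ is continuous. Suppose that the new iterate is feasible. Then $h/s\le1/(6\lambda)$ throughout $\Omega$.

It follows that $(Hh,h)\le\int_\Omega h/s\,dx\le c$, so $Th$ is uniformly bounded. By (6.4), $h\ge-\|Th\|_\infty$. Hence $h$ and $Hh=\lambda^{-2}(h-Th)$ are uniformly bounded as well.

Let $h_*=s_*/(1+\sigma)$, so that $Hh_*+\sigma h_*/s_*^2=1/s_*$. By (i),

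$$H(h-h_*)=-\frac\sigma{s^2}(h-h_*)+o(1)\qquad\text{uniformly outside }U .$$

Multiplying by $h-h_*$ and integrating gives $(H(h-h_*),h-h_*)\le o(1)+c|U|$. By (6.2), $Th=t_*/(1+\sigma)+o(1)$ uniformly. Since $t_*/2>1/(2\sqrt2)>\frac13$, we have $Th>\frac13$ for small $|U|$.

At $x_0$, formula (6.4) now gives $h/s>1/(6\lambda)$, a contradiction. ∎

In this example $\|v_\mu-\bar v\|=\sqrt\mu\,\|s\|$, and $\|s\|$ is close to $\|s_*\|$ for all $\mu\le1$. The iterates in [13, Theorem 5.2] satisfy $|v^k-v_{\mu_k}|\le\frac12(v_{\mu_k}-y_c)$, so their error is comparable to $\sqrt{\mu_k}$. If the method starts on the path with $\mu_0\le1$, Theorem 6.2 forces $\sigma>1-6\lambda$. As $\lambda\downarrow0$, it thus needs at least of the order of $\lambda^{-1}$ steps per digit, which matches Theorem 6.1. On the same problem, Algorithm 5.1 needs $O(\lambda^{-1/2}\ln^2(1/\lambda))$ steps per digit.
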